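\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\size}{\operatorname{size}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Tradeoff Between Arithmetic and Communication in\\
Recursive Rectangular Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication lower bounds for fast rectangular matrix multiplication have
treated one fixed algorithm at a time. Here we optimize over the algorithm as
well as its schedule. For every shape and every fast memory size, we determine
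exactly which pairs of arithmetic and communication exponents recursive
algorithms can attain without recomputation, in terms of the exponent function
$\omega(a,b,c)$. The base cases are arbitrary and may change from call to call.
We assume that the recursion depth, the growth of the data in one step, and the
sharing of copied operands are subpolynomial. For $N\times N^k\times N$ products
with $k\le1$, recomputation does not reduce the arithmetic needed at any point
of the tradeoff curve. Given the recently announced value $1/2$ of the dual
exponent, it follows that for some shapes and memory sizes every such algorithm
loses a polynomial factor in arithmetic or in communication. If the known upper
bounds on $\omega(a,b,c)$ are tight, then without recomputation this happens for
every non-square shape of superlinear arithmetic cost, whenever the fast memory
is polynomially large but polynomially smaller than the data.
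\end{abstract}

\section{Introduction}

A matrix multiplication algorithm pays for arithmetic and for
\emph{communication}, the movement of words between fast and slow memory. For
square matrices there is no conflict between the two. A Strassen-like algorithm
with exponent $\omega_0$, run depth-first with a fast memory of $M$ words, moves
$O(n^{\omega_0}/M^{\omega_0/2-1})$ words \cite{BDHS}. A better exponent improves
both costs, and one schedule serves all memory sizes \cite{FLPR}.

Ballard, Demmel, Holtz, Lipshitz, and Schwartz \cite{BDHLS} proved communication
lower bounds for fast \emph{rectangular} algorithms obtained from a single base
case. They close with two observations. Their method does not handle hybrids, in
which the base case changes arbitrarily during the recursion. Moreover, a
rectangular algorithm can perform fewer operations than a blackbox use of a
square algorithm and still communicate more. This leaves a basic question. Is
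the conflict an accident of the algorithms being compared, or is it impossible
to minimize both costs at once?

We answer this question for recursive algorithms, hybrids included, by finding
the exact tradeoff between the two exponents.

\subsection{Lower bounds for recursive algorithms}

The communication cost of classical multiplication was determined by Hong and
Kung \cite{HK}, and in the parallel setting by Irony, Toledo, and Tiskin
\cite{ITT}. For square Strassen-like algorithms, tight bounds were obtained by
edge expansion \cite{BDHS} and then by path routing, which allows disconnected
encoding and decoding graphs \cite{SHS}. Bilardi and De Stefani \cite{BDS} used
Grigoriev's information flow \cite{Gri} to allow recomputation in Strassen's
algorithm, and Nissim and Schwartz \cite{NS} treated several further algorithms.
De Stefani \cite{DS} analyzed square hybrids of Strassen-like and classical
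steps. Rank expansion \cite{SDH,JZS} gives bounds for a fixed set of products,
however the additions are arranged. In the rectangular case, the bounds of
\cite{BDHLS} are tight, up to at most a polylogarithmic factor, when the graph
of the largest matrix is connected and has no multiply-copied inputs.

These bounds depend on the particular products that an algorithm forms. We use
the same partition of an execution into segments. We also follow \cite{BDS,DS}
in exploiting the fact that a subproblem is itself a matrix product. Our proof
then shows that the segments perform complete, smaller matrix products. The
shapes of these products control the arithmetic and the communication together.

\subsection{Fast rectangular matrix multiplication}

Fix an infinite field $\FF$, for example $\mathbb{C}$. We write $\mm{m,n,p}$ for
the product of an $m\times n$ matrix $A$ and an $n\times p$ matrix $B$, with
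result $C$. For a \emph{shape} $v=(a,b,c)\ge0$, let $\omega(v)$ be the exponent
of the rank of $\mm{\lceil N^a\rceil,\lceil N^b\rceil,\lceil N^c\rceil}$. The
function $\omega$ is symmetric, monotone, homogeneous, and convex \cite{LR}. It
is at least
\[
\|v\|=\max\{a+b,\;b+c,\;a+c\},
\]
the exponent of the largest of the three matrices. We put $\one=(1,1,1)$.

Following OpenAI's bound $\omega(\one)\le9/4$ \cite{OAIup}, Uzna\'nski
\cite{Uzn} and Amanov, van den Berg, and Zuiddam \cite[Theorem~1.2]{AvdBZ}
showed that for $a\ge b\ge c\ge0$,
\begin{equation}\label{eq:upper}
\omega(a,b,c)\le
\begin{cases}
a+b & \text{if } c(a+b)\le ab,\\[2pt]
\dfrac{(ab+bc+ca)^2}{4abc} & \text{otherwise.}
\end{cases}
\end{equation}
A matching lower bound for square matrices was announced in \cite{OAIlow}, and
Vassilevska Williams \cite{VW} extended the argument to rectangular shapes. Our
two main theorems do not use these lower bounds. Where a corollary needs one, we
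name it as a hypothesis:
\begin{itemize}
\item[(H1)] $\omega(1,k,1)>2$ for all $k>1/2$, that is, the dual exponent is
$1/2$. This is \cite[Corollary~2]{VW}; see also \cite{Lee}.
\item[(H2)] Equality holds in \eqref{eq:upper} for all shapes.
\end{itemize}

\subsection{Communication model}\label{sec:model}

The machine has a fast memory of $M$ words and an unbounded slow memory. An
algorithm is a computational directed acyclic graph (CDAG). An \emph{execution}
is a sequence of reads, writes, discards, and evaluations of vertices whose
operands are in fast memory. The inputs start in slow memory, the outputs end
there, and the fast memory is empty at both times. Every non-input vertex is
evaluated at least once. The execution is \emph{without recomputation} if each is
evaluated exactly once. We let $W$ be the number of reads and writes, and $F$ the
number of multiplications of two variable quantities. Our lower bounds count
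only these multiplications, while our upper bounds hold for all arithmetic
operations.

A \emph{recursive algorithm} reduces a product, by linear operations, to products
of a common size that is no larger, and computes each of those recursively in any
way it chooses. Its \emph{depth} $t$ is the height of the recursion tree. Its
\emph{growth} $\kappa$ bounds the factor by which one step increases the amount
of data. A base case with $q$ products has growth at most $q$. Each call has its
own operand vertices, as in the relaxed CDAG of \cite{BDHLS}.
Section~\ref{sec:rec} gives the formal definition and discusses shared operands.

Fix $v=(a,b,c)$ with $a,b,c>0$, and fix $\mu>0$. A pair $(f,w)$ is
\emph{attainable} if for every $\varepsilon>0$ there are infinitely many $N$ for
which some recursive algorithm for
$\mm{\lceil N^a\rceil,\lceil N^b\rceil,\lceil N^c\rceil}$ has an execution with
\[
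\kappa t\le N^{\varepsilon},\qquad M\le N^{\mu+\varepsilon},\qquad
F\le N^{f+\varepsilon},\qquad W\le N^{w+\varepsilon}.
\]
Thus a pair that is not attainable is missed by a polynomial factor.

\subsection{The arithmetic and communication costs of rectangular multiplication}
\label{sec:results}

\begin{theorem}\label{thm:main}
A pair $(f,w)$ is attainable by recursive algorithms without recomputation if
and only if there is a shape $u$ with $0\le u\le v$ and $\|u\|\le\mu$ such that
\begin{equation}\label{eq:region}
f\ge\omega(v-u)+\omega(u)\qquad\text{and}\qquad w\ge\omega(v-u)+\|u\|.
\end{equation}
\end{theorem}

The pair in \eqref{eq:region} is reached by reducing the problem to blocks of
shape $u$ with one base case, and multiplying the blocks in fast memory with
another. The theorem says that no hybrid and no reordering has better exponents.
It makes no connectivity assumption. A non-asymptotic form of the lower bound is
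Proposition~\ref{prop:finite}.

One end of the curve is given by square blocks. Put
\begin{equation}\label{eq:star}
h=\min\{\mu/2,a,b,c\},\qquad w^*=\omega(v-h\one)+2h,\qquad
f^*=\omega(v-h\one)+h\,\omega(\one).
\end{equation}

\begin{corollary}\label{cor:least}
The least communication exponent attainable by recursive algorithms without
recomputation is $w^*$. If $w^*>\|v\|$, then the least $f$ attainable together
with $w^*$ is $f^*$.
\end{corollary}

Recomputation can lower the communication exponent of a fixed rectangular
algorithm (Section~\ref{sec:fixed}). The next theorem limits what it can do
overall.

\begin{theorem}\label{thm:recomp}
Let $(f,w)$ be attainable by recursive algorithms with recomputation.
\begin{enumerate}
\item[(i)] There is a shape $u$ with $0\le u\le v$ and $u_1+u_3\le\mu$ such that
$f\ge\omega(v-u)+\omega(u)$ and $w\ge\omega(v-u)+u_1+u_3$.
\item[(ii)] Let $v=(1,k,1)$ with $k\le1$, and let $\mu\le2$. If $w\ge w^*$ or
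$f<f^*$, then $(f,w)$ is also attainable without recomputation.
\end{enumerate}
\end{theorem}

The least arithmetic exponent is $\omega(v)$. The question above is therefore
whether $(\omega(v),w^*)$ is attainable.

\begin{corollary}\label{cor:dual}
Assume (H1). Let $v=(1,k,1)$ with $1/2<k<1$, and let $4k-2\le\mu<2$. Then
$w^*=2$, and recursive algorithms cannot attain $(\omega(v),2)$, even with
recomputation.
\end{corollary}

\begin{corollary}\label{cor:all}
Assume (H2). Recursive algorithms without recomputation attain
$(\omega(v),w^*)$ if and only if $a=b=c$, or $\omega(v)=\|v\|$, or
$\mu\ge\|v\|$. If $b\le\min\{a,c\}$, the same holds with recomputation.
\end{corollary}

For example, take $\mm{N,N^{3/4},N}$ and $M=N$, assume (H2), and ignore factors
$N^{o(1)}$. A recursive algorithm with the optimal $N^{25/12}$ operations must
move $N^{49/24}$ words. One that moves the optimal $N^2$ words must perform
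$N^{17/8}$ operations. Both bounds are tight, with or without recomputation.

The conflict also arises between two levels of a memory hierarchy. When the two
optima are incompatible, no recursive algorithm with linearly independent
products is communication optimal, without recomputation, for all memory sizes
(Corollary~\ref{cor:two}). In particular, none is optimal in the cache-oblivious
sense of \cite{FLPR}.

\subsection{Paper organization}

Section~\ref{sec:prelim} defines recursive algorithms and gives the upper bound.
Section~\ref{sec:segments} extracts matrix products from the segments of an
execution. Section~\ref{sec:lower} proves the two theorems, and
Section~\ref{sec:shapes} derives the corollaries and an explicit tradeoff curve.
Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Recursive algorithms and their computational graphs}\label{sec:rec}

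A \emph{linear graph} is a CDAG in which each non-input vertex is a fixed linear
combination of at most two predecessors. Copies and the constant $0$ are
allowed. Its outputs are distinct non-input vertices with no successors in the
graph.

A \emph{call} $\nu$ has dimensions $(m,n,p)$, a batch size $g_\nu\ge1$, and a
CDAG $G_\nu$. The graph has input arrays $A_\nu$ and $B_\nu$ and an output array
$C_\nu$, with $g_\nu mn$, $g_\nu np$, and $g_\nu mp$ vertices. For all values of
its inputs, it computes $g_\nu$ independent products $\mm{m,n,p}$. We write
$v_\nu=(\ln m,\ln n,\ln p)$. Calls are of two kinds.
\begin{enumerate}
\item A \emph{leaf} is one multiplication vertex together with its two operands.
\item Any other call has children, which are calls with vertex-disjoint graphs.
They have common dimensions $(m',n',p')\le(m,n,p)$ and arbitrary batch sizes. The
graph $G_\nu$ consists of their graphs and three linear graphs. Two
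\emph{encoding graphs} lead from $A_\nu$ and $B_\nu$ to the corresponding arrays
of the children. A \emph{decoding graph} leads from the output arrays of the
children to $C_\nu$.
\end{enumerate}
A \emph{recursive algorithm} is a non-leaf call of batch size one, the
\emph{root}. Its depth $t$ is the height of its tree of calls. Its growth is the
least $\kappa\ge1$ such that
\[
\sum_{\nu'\text{ child of }\nu}|X_{\nu'}|\le\kappa\,|X_\nu|
\qquad\text{for every call $\nu$ and every }X\in\{A,B,C\}.
\]

A base case for $\mm{m_0,n_0,p_0}$ with $q$ products gives, after padding with
zeros, a step with $q$ children of dimensions
$(\lceil m/m_0\rceil,\lceil n/n_0\rceil,\lceil p/p_0\rceil)$. Different calls may
use unrelated base cases, fast or classical. The definition also allows steps
that process several products jointly, and linear graphs that do not act
blockwise.

\subsubsection*{Shared operands.}
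An implementation may identify a copy with the vertex it copies. Suppose that at
most $\sigma$ vertices are identified with one another. Moving each value
together with all its copies then gives an execution in our model, with $M$ and
$W$ larger by a factor $O(\sigma)$ and with no added recomputation. So
Theorem~\ref{thm:main} is unaffected when $\sigma=N^{o(1)}$. For fixed base cases
without multiply-copied values, $\sigma=O(t)$. If recomputation is allowed, a
copy can be regenerated whenever it is needed, at the price of $O(1)$ words of
memory and a constant factor in $W$. Theorem~\ref{thm:recomp} therefore holds
with unlimited sharing.

\subsection{Tensors and exponents}

We identify a batch of $g$ products with the trilinear form
$g\odot\mm{m,n,p}=\sum_{i=1}^g\tr(A_iB_iC_i)$, where the variables $C_i$ are dual
to the outputs. If $u=(\ln m,\ln n,\ln p)$, we also write $g\odot\mm{u}$. A form
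$T'$ is a \emph{restriction} of $T$, written $T'\le T$, if it arises from $T$ by
a linear substitution in each of the three arrays. Restriction does not increase
the rank $R$. Nor does it increase the number of linear forms in one array on
which the tensor depends. For a batch of products, this number is the number of
entries of the array.

We use the following part of Strassen's theory of asymptotic spectra.

\begin{fact}[Strassen \cite{Str}]\label{fact:spectrum}
There is a family of real functions $\phi$ on tensors, each monotone under
restriction, with $\phi(g\odot\mm{m,n,p})=g\,m^{\xi_1}n^{\xi_2}p^{\xi_3}$ for
some $\xi=\xi(\phi)\in[0,1]^3$. These vectors form a compact set and satisfy
$\xi_1+\xi_2+\xi_3\ge2$. For every $u\ge0$, we have
$\omega(u)=\max_\phi\xi(\phi)\cdot u$.
\end{fact}

Let $\Delta$ be the convex hull of the vectors $\xi(\phi)$. Then
\begin{equation}\label{eq:mono}
g\odot\mm{u}\le g'\odot\mm{u'}\quad\Longrightarrow\quad
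g\,e^{\xi\cdot u}\le g'e^{\xi\cdot u'}\ \text{ for all }\xi\in\Delta,
\end{equation}
because the logarithm of this inequality is affine in $\xi$. Taking $u'=0$ gives
\begin{equation}\label{eq:rank}
R(g\odot\mm{u})\ge g\,e^{\omega(u)}.
\end{equation}
The batch of a non-leaf call is a restriction of the combined batch of its
children. Hence
\begin{equation}\label{eq:step}
g_\nu e^{\xi\cdot v_\nu}\le\sum_{\nu'\text{ child of }\nu}
g_{\nu'}e^{\xi\cdot v_{\nu'}}\qquad\text{for all }\xi\in\Delta.
\end{equation}

\subsection{Matching sequential algorithm}\label{sec:upper}

The ``if'' part of Theorem~\ref{thm:main} is a standard blocking argument. Fix
$u$ and $\varepsilon$. For a large constant $L$, there is a base case with
dimensions $\lceil L^{v_i-u_i}\rceil$ and $q_1\le L^{\omega(v-u)+\varepsilon/3}$
products. There is another with dimensions $\lceil L^{u_i}\rceil$ and
$q_2\le L^{\omega(u)+\varepsilon/3}$ products. Let $s=\lceil\log_LN\rceil$. Apply
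the first base case for $s$ levels, after which the dimensions are at most
$\lceil N^{u_i}\rceil$. Then apply the second for $s$ levels, after which they
are $1$. The growth is constant and the depth is $2s$.

A base case has at least as many products as any of its three matrices has
entries. So the total size of the arrays at one level does not decrease with the
depth. The algorithm therefore performs $O(s\,q_1^sq_2^s)$ operations, of which
$O(s\,q_1^sN^{\|u\|})$ belong to the first $s$ levels. We spend $O(1)$ transfers
on each of the latter. Each call at depth $s$ is run depth-first inside the fast
memory, which takes $O(sN^{\|u\|})$ words of space, and it transfers only its
three arrays. For all large $N$, this gives $M\le N^{\mu+\varepsilon}$, at most
$N^{\omega(v-u)+\omega(u)+\varepsilon}$ operations, and
$W\le N^{\omega(v-u)+\|u\|+\varepsilon}$.

\section{Segments and Matrix Products}\label{sec:segments}

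\subsection{The partition argument}

A \emph{segment} $S$ is an interval of the execution with at most $M$ transfers.
Its \emph{boundary} $\partial S$ consists of the vertices that are read or
written during $S$, or are in fast memory when $S$ begins or ends. Its
\emph{interior} $S^\circ$ consists of the other vertices evaluated during $S$.
Every operand used during $S$ lies in $S^\circ\cup\partial S$.

For a call $\nu$, let $\beta_S(\nu)$ be the number of transfers of vertices of
$G_\nu$ during $S$, plus the number of such vertices in fast memory at the start
of $S$, plus the number at its end. Then
\[
|\partial S\cap G_\nu|\le\beta_S(\nu)\le3M.
\]
Cutting a segment in two increases $\sum_S\beta_S(\nu)$ by at most $2M$.

Partition the execution into \emph{basic} segments with exactly $M$ transfers
each, except possibly the last. Let $\beta(\nu)$ be the sum of $\beta_S(\nu)$
over the basic segments. There are at most $W/M$ cuts, and calls of equal depth
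have disjoint graphs. Hence, for every $j$,
\begin{equation}\label{eq:level}
\sum_{\nu\text{ of depth }j}\beta(\nu)\le W+2M\cdot\frac WM=3W.
\end{equation}

\begin{fact}\label{fact:sep}
In an execution without recomputation, all successors of a vertex
$x\in S^\circ$ are evaluated during $S$, and all neighbors of $x$ lie in
$S^\circ\cup\partial S$.
\end{fact}

Indeed, the value of $x$ does not exist before $S$, and it is neither written nor
kept in fast memory afterwards.

\subsection{Isolating the work of a segment}

Fix a call $\nu$ and a segment $S$, and let $T=g_\nu\odot\mm{v_\nu}$. For
$X\in\{A,B\}$, let $H_X$ be the union of the encoding graphs for $X$ of $\nu$
and its descendants. Let $H_C$ be the union of their decoding graphs, with each
edge reversed and its coefficient kept. In each $H_X$, treat the entries of
$X_\nu$ as independent variables, and let every other vertex carry the weighted
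sum of its in-neighbors. For a leaf $\ell$ below $\nu$, the vertex $X_\ell$ then
carries a linear form $\lambda^X_\ell$, and
\[
T=\sum_{\ell}\lambda^A_\ell\lambda^B_\ell\lambda^C_\ell.
\]
Let $T_S$ be the sum over those leaves whose multiplication is evaluated during
$S$, and let $F_S(\nu)$ be their number. For a subspace $K$ of $\FF^{X_\nu}$, we
write $T|_K$ for $T$ with the array $X$ confined to $K$.

\begin{lemma}\label{lem:iso}
Suppose there is no recomputation, and let $X\in\{A,B,C\}$.
\begin{enumerate}
\item[(i)] $T_S$ depends on $X$ through at most
$|X_\nu\cap S^\circ|+\beta_S(\nu)$ linear forms.
\item[(ii)] There is a subspace $K\subseteq\FF^{X_\nu}$ with
$|X_\nu\cap S^\circ|-\beta_S(\nu)\le\dim K\le|X_\nu\cap S^\circ|$ and
$T|_K=T_S|_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $E$ be the span of the forms at the vertices of $X_\nu\cap S^\circ$ and
of $\partial S\cap H_X$. By Fact~\ref{fact:sep} and induction along $H_X$, the
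form at every vertex of $S^\circ\cap H_X$ lies in $E$. If $\ell$ is evaluated
during $S$, then $X_\ell\in S^\circ\cup\partial S$, so $\lambda^X_\ell\in E$.

(ii) Let $K$ consist of the vectors supported on $X_\nu\cap S^\circ$ for which
all vertices of $\partial S\cap H_X$ take the value $0$. Its dimension is as
claimed. For a vector in $K$, we show by induction along $H_X$ that every vertex
with a nonzero value lies in $S^\circ$. This holds on $X_\nu$. Any other such
vertex has a nonzero in-neighbor, which lies in $S^\circ$. By
Fact~\ref{fact:sep} the vertex lies in $S^\circ\cup\partial S$, and the
definition of $K$ excludes $\partial S$.

Hence, if $\lambda^X_\ell$ does not vanish on $K$, then $X_\ell\in S^\circ$. The
multiplication of $\ell$ is either $X_\ell$ itself or a successor of it, so it is
evaluated during $S$.
\end{proof}

Part (i) is the usual rank bound for a segment, as in \cite{SDH}. Part (ii) shows
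that on $K$ the segment computes the true product with no help from the
multiplications of other segments. With recomputation, a form of (ii) survives
for the output array. It is a linear version of the flow argument of
\cite{Gri,BDS}.

\begin{lemma}\label{lem:isoR}
In any execution, let $O$ be a set of entries of $C_\nu$ that are evaluated
during $S$. There is a subspace $K\subseteq\FF^{C_\nu}$ with
$|O|-\beta_S(\nu)\le\dim K\le|O|$ and $R(T|_K)\le F_S(\nu)$.
\end{lemma}

\begin{proof}
By induction on time, each vertex of $H_C$ evaluated during $S$ is a linear
combination of vertices of $\partial S\cap H_C$ and of multiplication vertices of
$G_\nu$ evaluated during $S$. These identities use only edges of $G_\nu$, so they
hold for all values of $A_\nu$ and $B_\nu$. Fix such an expression for each entry
in $O$. Let $K$ consist of the coefficient vectors supported on $O$ for which the
boundary terms cancel. This imposes at most $\beta_S(\nu)$ linear conditions.
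Every combination of outputs with coefficients in $K$ is then a combination of
the $F_S(\nu)$ products.
\end{proof}

\subsection{From a subspace to a complete product}

The next lemma adapts Sch\"onhage's technique for partial matrix multiplication
\cite{Sch} to subspaces and batches. A related compression argument appears in
\cite{Str}.

\begin{lemma}\label{lem:comp}
Let $T=g\odot\mm{z}$, let $X$ be one of its arrays, and let $K\subseteq\FF^X$
have dimension $\rho\ge1$. Then $T|_K$ restricts to a batch $g'\odot\mm{u}$ with
$0\le u\le z$, whose array in the position of $X$ has at most $\rho$ entries, and
such that
\[
g'e^{\xi\cdot u}\ \ge\ \frac{\rho}{(1+\ln\rho)^2\,|X|}\cdot g\,e^{\xi\cdot z}
\qquad\text{for all }\xi\in[0,1]^3.
\]
\end{lemma}

\begin{proof}
By the cyclic symmetry of the trace, we may take $X=A$. Let the dimensions be
$(m,n,p)$. Order the $gm$ rows of $A_1,\dots,A_g$. For a row $r$, let
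$K_r\subseteq\FF^n$ be the set of $r$th rows of those elements of $K$ whose
earlier rows are zero. Then $\sum_r\dim K_r=\rho$.

Consider any nonnegative integers with sum $\rho'\ge1$, and suppose that $c_j$ of
them are at least $j$. Since $\rho'=\sum_{j\le\rho'}c_j$, some $j$ has
$jc_j\ge\rho'/(1+\ln\rho')$. Applied to the numbers $\dim K_r$, this gives
$n'\ge1$ and a set $I$ of rows, each with $\dim K_r\ge n'$, such that
$|I|\,n'\ge\rho/(1+\ln\rho)$. Now apply it to the numbers of rows of $I$ in
$A_1,\dots,A_g$. We obtain a set $J\subseteq I$, consisting of $m'$ rows from
each of $g'$ matrices, with
\[
\rho/(1+\ln\rho)^2\le g'm'n'\le\rho.
\]

Since $\FF$ is infinite, some $Y\in\FF^{n\times n'}$ satisfies $K_rY=\FF^{n'}$
for all $r\in J$. Consider the map that takes an element of $K$ to its rows in
$J$, each multiplied by $Y$. By the definition of $K_r$, we can give row $r$ of
the image any value while keeping the earlier rows zero. So the map is onto
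$\FF^{J\times n'}$. Substitute a right inverse of it for $A$, put $B_i=YB_i'$,
and set to zero the columns of each $C_i$ that do not correspond to rows in $J$.
The result is $g'\odot\mm{m',n',p}$. Finally, since $\xi_1,\xi_2\le1$,
\[
g'(m')^{\xi_1}(n')^{\xi_2}p^{\xi_3}\ \ge\
\frac{g'm'n'}{gmn}\cdot g\,m^{\xi_1}n^{\xi_2}p^{\xi_3}. \qedhere
\]
\end{proof}

\section{Lower Bounds for Recursive Rectangular Algorithms}\label{sec:lower}

We prove both theorems together, using the following notation.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & without recomputation & with recomputation\\ \hline
$d(u)$ & $\|u\|$ & $u_1+u_3$\\
\emph{ports} of $\nu$ & $A_\nu\cup B_\nu\cup C_\nu$ & $C_\nu$\\
$\size(\nu)$ & $\max\{|A_\nu|,|B_\nu|,|C_\nu|\}$ & $|C_\nu|$\\ \hline
\end{tabular}
\end{center}
Let $\Lambda=(1+\ln(48M))^2$, and let $F(\nu)$ be the number of evaluations of
multiplication vertices of $G_\nu$.

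\subsection{Calls that communicate little}

A call $\nu$ is \emph{light} if $\beta(\nu)<\size(\nu)/8$, and \emph{heavy}
otherwise. A light call need not fit in fast memory. We show that its work can
nevertheless be accounted for by products that do fit, up to a constant factor,
when size is measured by $d$.

\begin{lemma}\label{lem:light}
Let $\nu$ be a leaf or a light call. There is a finite list of batches
$g_i\odot\mm{u_i}$, with $0\le u_i\le v_\nu$ and $e^{d(u_i)}\le51M$, such that
\[
\sum_ig_ie^{\omega(u_i)}\le F(\nu),\qquad
\sum_ig_ie^{d(u_i)}\le4\size(\nu),\qquad
\sum_ig_ie^{\xi\cdot u_i}\ge\frac{g_\nu e^{\xi\cdot v_\nu}}{2\Lambda}
\ \text{ for all }\xi\in\Delta.
\]
\end{lemma}

\begin{proof}
For a leaf, take the single product $\mm{1,1,1}$. Otherwise refine the basic
segments, for this call only, as follows. List the first evaluations of ports of
$\nu$ in order of time, and cut after every $48M$-th one. This makes at most
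$3\size(\nu)/(48M)$ cuts. Below, $S$ ranges over the refined segments, so
\begin{equation}\label{eq:refined}
\sum_S\beta_S(\nu)\le\beta(\nu)+\size(\nu)/8\le\size(\nu)/4.
\end{equation}

\emph{Without recomputation.} Let $X_\nu$ be a largest array of $\nu$, and let
$K_S$ be the subspace given by Lemma~\ref{lem:iso}(ii). Every entry of $X_\nu$ is
evaluated or read at some time, so it lies in the interior or the boundary of
some segment. Therefore
\[
\sum_S\dim K_S\ge|X_\nu|-2\sum_S\beta_S(\nu)\ge|X_\nu|/2.
\]
Also $\dim K_S\le48M$. For each nonzero $K_S$, Lemma~\ref{lem:comp} gives a batch
$g_S\odot\mm{u_S}\le T|_{K_S}\le T_S$. Summing the inequalities of that lemma
proves the third claim. Since $R(T_S)\le F_S(\nu)$, inequality \eqref{eq:rank}
proves the first.

Let $\pi_S\le48M$ be the number of ports in $S^\circ$. By Lemma~\ref{lem:iso}(i),
applied to all three arrays,
\[
g_Se^{\|u_S\|}\le\pi_S+\beta_S(\nu)\le51M.
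\]
The interiors are disjoint, so $\sum_S\pi_S\le3\size(\nu)$. Together with
\eqref{eq:refined}, this proves the second claim.

\emph{With recomputation.} Let $O_S$ be the set of entries of $C_\nu$ first
evaluated during $S$, and let $K_S$ be given by Lemma~\ref{lem:isoR}. The sets
$O_S$ partition $C_\nu$ and have at most $48M$ elements each. By
\eqref{eq:refined}, $\sum_S\dim K_S\ge\frac34|C_\nu|$. Apply
Lemma~\ref{lem:comp} to each nonzero $K_S$. The third claim follows as before,
and the first follows from \eqref{eq:rank} and $R(T|_{K_S})\le F_S(\nu)$. The
remaining bounds hold because $g_Se^{d(u_S)}\le\dim K_S\le|O_S|$.
\end{proof}

\subsection{Cutting the recursion tree}

Follow each path from the root until it first reaches a light call or a leaf, and
let $\mathcal C$ be the set of calls so reached. Thus the schedule determines
where the tree is cut. The graphs of the calls in $\mathcal C$ are disjoint.

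\begin{lemma}\label{lem:cut}
$\sum_{\nu\in\mathcal C}\size(\nu)\le72\,\kappa t\,W$.
\end{lemma}

\begin{proof}
If $\mathcal C$ consists of the root, the sum is at most $W$, since every input
is read and every output is written. Otherwise each member of $\mathcal C$ has a
heavy parent. The children of a heavy call $\nu$ have total size at most
$3\kappa\size(\nu)\le24\kappa\beta(\nu)$. Sum this over the $t$ possible depths
of a parent, using \eqref{eq:level}.
\end{proof}

\subsection{Reduction to a single shape}

The batches found so far may have many different shapes. Convexity lets us
replace them by one.

\begin{proposition}\label{prop:finite}
Consider an execution of a recursive algorithm for $\mm{m,n,p}$ with growth
$\kappa$ and depth $t$, and let $z=(\ln m,\ln n,\ln p)$. There is a real vector
$u$ with $0\le u\le z$ and $d(u)\le\ln(51M)$ such that
\[
F\ge\frac{e^{\omega(z-u)+\omega(u)}}{4\Lambda}
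\qquad\text{and}\qquad
W\ge\frac{e^{\omega(z-u)+d(u)}}{1152\,\kappa t\Lambda}.
\]
\end{proposition}

\begin{proof}
Let $U=\{u:0\le u\le z,\ d(u)\le\ln(51M)\}$ and $W'=288\,\kappa tW$. Concatenate
the lists of Lemma~\ref{lem:light} over all $\nu\in\mathcal C$. By repeated use
of \eqref{eq:step}, we have
$e^{\xi\cdot z}\le\sum_{\nu\in\mathcal C}g_\nu e^{\xi\cdot v_\nu}$. With
Lemma~\ref{lem:cut}, we obtain $u_i\in U$ such that
\[
\sum_ig_ie^{\omega(u_i)}\le F,\qquad\sum_ig_ie^{d(u_i)}\le W',\qquad
e^{\xi\cdot z}\le2\Lambda\sum_ig_ie^{\xi\cdot u_i}\ \text{ for all }\xi\in\Delta.
\]
Define the convex function $\psi(u)=\max\{\omega(u)-\ln F,\ d(u)-\ln W'\}$. The
first two inequalities give $\sum_ig_ie^{\psi(u_i)}\le2$. The third then gives
$e^{\xi\cdot z}\le4\Lambda\max_ie^{\xi\cdot u_i-\psi(u_i)}$. Hence
\[
\max_{\xi\in\Delta}\ \min_{u\in U}\ \bigl[\xi\cdot(z-u)+\psi(u)\bigr]
\le\ln(4\Lambda).
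\]
Both $\Delta$ and $U$ are compact and convex. The expression in brackets is
continuous, affine in $\xi$, and convex in $u$. By the minimax theorem
\cite{Sion}, we may exchange the maximum and the minimum. So some $u\in U$
satisfies $\omega(z-u)+\psi(u)\le\ln(4\Lambda)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:recomp}(i)]
Let $(f,w)$ be attainable. Choose executions as in Section~\ref{sec:model}, with
$\varepsilon\to0$ and $N\to\infty$. Then $z/\ln N\to v$ and
$\kappa t\Lambda=N^{o(1)}$. The vectors $u/\ln N$ given by
Proposition~\ref{prop:finite} are bounded. Since $\omega$ and $d$ are homogeneous
and continuous, any limit point satisfies the stated inequalities. The converse
in Theorem~\ref{thm:main} was proved in Section~\ref{sec:upper}.
\end{proof}

\subsection{Products with a short inner dimension}

Let $v=(1,k,1)$ with $k\le1$, and let $r=\mu/2\le1$. For $0\le\tau\le k$, put
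$u_\tau=(r,\tau,r)$ and
\[
f(\tau)=\omega(v-u_\tau)+\omega(u_\tau),\qquad w(\tau)=\omega(v-u_\tau)+\mu.
\]
The function $w(\tau)$ is nonincreasing. The function $f(\tau)$ is convex and
takes its minimum $\omega(v)$ at $\tau=kr$. If $\tau\le r$, then
$\|u_\tau\|=\mu$, so $(f(\tau),w(\tau))$ is attainable without recomputation.

\begin{lemma}\label{lem:tau}
If $(f,w)$ is attainable with recomputation, then $f\ge f(\tau)$ and
$w\ge w(\tau)$ for some $\tau\in[0,k]$.
\end{lemma}

\begin{proof}
Take $u$ from Theorem~\ref{thm:recomp}(i). By symmetry and convexity, we may
average it with $(u_3,u_2,u_1)$, so that $u_1=u_3\le r$. Now replace $u$ by
$u+\lambda(v-u)$ with $0\le\lambda\le1$. This decreases $\omega(v-u)$ by
$\lambda\omega(v-u)$. It increases each of $\omega(u)$ and $u_1+u_3$ by at most
the same amount. So the inequalities for $f$ and $w$ persist, and we choose
$\lambda$ to make $u_1=u_3=r$.
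\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recomp}(ii)]
Take $\tau$ from Lemma~\ref{lem:tau}. If $\tau\le r$, we are done. Otherwise
$kr\le r<\tau\le k$, so $h=r$ and $f\ge f(\tau)\ge f(r)=f^*$. The hypothesis then
gives $w\ge w^*=w(r)$, and $(f(r),w(r))$ is attainable without recomputation.
\end{proof}

\section{The Tradeoff for Particular Shapes}\label{sec:shapes}

\subsection{Least communication}

\begin{proof}[Proof of Corollary~\ref{cor:least}]
The choice $u=h\one$ attains $(f^*,w^*)$. If $h=\min\{a,b,c\}$, then $v-h\one$
has a zero coordinate, so $w^*=\|v\|$. This is optimal, since all three matrices
must be transferred.

Otherwise $h=\mu/2$. Choose $\xi\in\Delta$ with
$\xi\cdot(v-h\one)=\omega(v-h\one)$, and let $\theta=(\xi_1+\xi_2+\xi_3)/2\ge1$.
For $u\ge0$,
\begin{equation}\label{eq:theta}
\xi\cdot u=(\theta-\xi_3)(u_1+u_2)+(\theta-\xi_1)(u_2+u_3)
+(\theta-\xi_2)(u_1+u_3)\le\theta\|u\|,
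\end{equation}
as the three coefficients are nonnegative and sum to $\theta$. For
$0\le u\le v$ with $\|u\|\le\mu$, we get
\[
\omega(v-u)+\|u\|\ \ge\ \xi\cdot v-(\theta-1)\|u\|\ \ge\
\xi\cdot v-(\theta-1)\mu\ =\ w^*.
\]
If $w^*>\|v\|$, then \eqref{eq:theta} applied to $v-h\one$ shows that $\theta>1$.
All three coefficients in \eqref{eq:theta} are then positive. Equality in the
last display forces all three pairwise sums of $u$ to equal $\mu$. So $u=h\one$
and $f\ge f^*$.
\end{proof}

\subsection{Incompatibility of the two optima}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
We have $h\ge2k-1$, so $k-h\le(1-h)/2$, and \eqref{eq:upper} gives $w^*=2$.
Suppose that $(\omega(v),2)$ is attainable, and take $\tau$ from
Lemma~\ref{lem:tau}. Write $\gamma(x)=\omega(1,x,1)$, $k_1=(k-\tau)/(1-r)$, and
$k_2=\tau/r$. Then $k=(1-r)k_1+rk_2$ with $0<r<1$.

From $w(\tau)\le2$ we get $\gamma(k_1)=2$, so $k_1\le1/2$ by (H1). From
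$f(\tau)\le\gamma(k)$ we get $(1-r)\gamma(k_1)+r\gamma(k_2)\le\gamma(k)$. The
convex function $\gamma$ is therefore affine on $[k_1,k_2]$, which contains
$[1/2,k]$. By \eqref{eq:upper}, $2\le\gamma(x)\le2+(2x-1)^2/(4x)$ for $x\ge1/2$,
so the slope is zero. Thus $\gamma(k)=2$, contradicting (H1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
In the three listed cases, take $u=h\one$, $u=0$, and $u=v$, respectively.

Now suppose that $v$ is not square and $\mu<\|v\|<\omega(v)$. Then the second
case of \eqref{eq:upper} applies, which means that $1/a,1/b,1/c$ satisfy the
strict triangle inequalities. By (H2), in a neighborhood of $v$,
\[
\omega(a,b,c)=\frac{a+b+c}2+\frac14\Bigl(\frac{ab}c+\frac{bc}a+\frac{ca}b\Bigr).
\]
Let $0\le u\le v$ satisfy $\omega(v-u)+\omega(u)=\omega(v)$. A vector
$\xi\in\Delta$ that maximizes $\xi\cdot v$ then also maximizes $\xi\cdot u$ and
$\xi\cdot(v-u)$. So $\lambda\mapsto\omega(v+\lambda u)$ is affine for
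$|\lambda|\le1$. Put $x=u_1/a-u_3/c$ and $y=u_2/b-u_3/c$. The second derivative
of this function at $\lambda=0$ is
\[
\frac{abc}2\left[\frac{x^2}{a^2}+\frac{y^2}{b^2}
+\Bigl(\frac1{c^2}-\frac1{a^2}-\frac1{b^2}\Bigr)xy\right].
\]
The triangle inequalities make this form positive definite. Hence $x=y=0$, and
$u$ is a multiple of $v$. By Theorem~\ref{thm:main}, the least $w$ attainable
together with $f=\omega(v)$ comes from $u=\mu v/\|v\|$, and it equals
\begin{equation}\label{eq:wcirc}
w^\circ=\omega(v)-\mu\left(\frac{\omega(v)}{\|v\|}-1\right)>\|v\|.
\end{equation}
If $w^*=\|v\|$, we are done. Otherwise the proof of Corollary~\ref{cor:least}
shows that only $u=h\one$ gives $w^*$, so again $w^\circ>w^*$.

If $b\le\min\{a,c\}$, then $u_1+u_3=\|u\|$ for every nonnegative multiple $u$ of
$v$. The same argument then applies with Theorem~\ref{thm:recomp}(i).
\end{proof}

The exponent \eqref{eq:wcirc} is that of the depth-first schedule analyzed in
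\cite{BDHLS}, applied to an optimal base case. In the setting of this proof, no
change of base cases or schedule improves on it while keeping the arithmetic
exponent optimal.

\subsection{An explicit curve}

\begin{corollary}\label{cor:curve}
Assume (H2). Let $v=(1,k,1)$ with $1/2<k<1$, and let $0<r=\mu/2<1$. Recursive
algorithms without recomputation attain $(f,w)$ if and only if
\[
w\ge2+\frac{(2k-2\tau-1+r)^2}{4(k-\tau)}\qquad\text{and}\qquad
f\ge2+\frac{(2k-2\tau-1+r)^2}{4(k-\tau)}+\frac{(2\tau-r)^2}{4\tau}
\]
for some $\tau$ with $kr\le\tau\le\tau^*=\min\{r,\ k-(1-r)/2\}$. If
$\mu\ge4k-2$, the same holds with recomputation.
\end{corollary}

\begin{proof}
By (H2), $\omega(x,y,x)=2x+(2y-x)^2/(4y)$ for $y\ge x/2>0$. So on $[kr,\tau^*]$
the two expressions are $w(\tau)$ and $f(\tau)$, and these pairs are attainable.
Also $w(\tau^*)=w^*$: either $\tau^*=r=h$, or $w(\tau^*)=2$.

Conversely, take $\tau$ from Lemma~\ref{lem:tau}. If $\tau<kr$, replacing it by
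$kr$ increases neither $f(\tau)$ nor $w(\tau)$. If $\tau>\tau^*$, then
$f\ge f(\tau^*)$ by convexity, and $w\ge w^*$ by Corollary~\ref{cor:least}. When
$\mu\ge4k-2$ we have $w^*=2$, so $w\ge w^*$ holds with recomputation too.
\end{proof}

Table~\ref{tab:ex} lists the endpoints of the curve in several cases.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|cc|cc|}
\hline
 & & \multicolumn{2}{c|}{Least arithmetic} &
 \multicolumn{2}{c|}{Least communication}\\
Product & $M$ & $f$ & $w$ & $f$ & $w$\\ \hline\hline
$\mm{N,N,N}$ & $N$ & $9/4$ & $17/8$ & $9/4$ & $17/8$\\
$\mm{N,N^{3/4},N}$ & $N^{1/2}$ & $25/12$ & $33/16$ & $67/32$ & $65/32$\\
$\mm{N,N^{3/4},N}$ & $N$ & $25/12$ & $49/24$ & $17/8$ & $2$\\
$\mm{N,N,N^2}$ & $N$ & $25/8$ & $37/12$ & $19/6$ & $73/24$\\ \hline
\end{tabular}
\caption{Endpoints of the tradeoff for recursive algorithms without
recomputation, assuming (H2). In each pair, one exponent is the least possible,
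and the other is the least attainable together with it.}
\label{tab:ex}
\end{table}

\subsection{Two memory sizes}

Write $w^*(\mu)$ for the exponent in \eqref{eq:star}. We say that an algorithm
has \emph{independent products} if its multiplication vertices compute linearly
independent bilinear forms in $A$ and $B$.

\begin{corollary}\label{cor:two}
Suppose that $(\omega(v),w^*(\mu))$ is not attainable without recomputation, as
in Corollaries~\ref{cor:dual} and~\ref{cor:all}. Then there is $\delta>0$ with
the following property for all large $N$. For every recursive algorithm of shape
$v$ with independent products and $\kappa t\le N^\delta$, there is
$\mu'\in\{\delta,\mu\}$ such that every execution without recomputation with
$M=\lceil N^{\mu'}\rceil$ has $W>N^{w^*(\mu')+\delta}$.
\end{corollary}

\begin{proof}
Let $\varepsilon\le1$ witness that the pair is not attainable, and put
$\delta=\min\{\varepsilon/3,\omega(v)\}$. Suppose that an algorithm has an
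execution with $M_0=\lceil N^\delta\rceil$ and
$W_0\le N^{w^*(\delta)+\delta}\le N^{\omega(v)+\delta}$. Within one segment, the
operands of all multiplications are linear combinations of at most $2M_0$ forms,
each in $A$ or in $B$. The products span a space of dimension at most $M_0^2$. By
independence, the algorithm has at most
$M_0^2\lceil W_0/M_0\rceil=O(N^{\omega(v)+2\delta})$ multiplication vertices. So
every execution without recomputation has $F\le N^{\omega(v)+\varepsilon}$. With
$M=\lceil N^\mu\rceil$, it must therefore have $W>N^{w^*(\mu)+\varepsilon}$.
\end{proof}

This holds even if the schedule is chosen separately for each memory size.

\section{Discussion and Open Problems}\label{sec:discussion}

The tradeoff has a simple source. Communication is least when the blocks held in
fast memory are square. Under (H2), and when $\omega(v)>\|v\|$, arithmetic is
least only when they have the same shape as the whole problem. Our lower bound
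shows that every recursive algorithm in the model, however irregular, must in
effect choose a block shape.

\subsection{Limitations of the lower bounds}

We have not proved the tradeoff for all bilinear algorithms. Any bilinear
algorithm can be viewed as a recursion of depth one, but its growth may then be
polynomial, and Proposition~\ref{prop:finite} loses that factor. The recursion is
what provides intermediate values that are entries of matrix products and whose
number is close to $W$. Removing this assumption is the main open problem. The
model also requires each call to compute its whole product, so it excludes
pruned recursions that compute only selected entries of their subproblems.

With recomputation or unlimited sharing, we have tight bounds only in the cases
covered by Theorem~\ref{thm:recomp}. We do not know whether recomputation can
improve the curve when an input is the largest matrix. Nor do we show that it
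cannot bring communication below $w^*$ when $w^*>\|v\|$. Our results concern the
sequential model only.

\subsection{Recomputation in a fixed algorithm}\label{sec:fixed}

Consider $t$ levels of the Hopcroft--Kerr algorithm for $\mm{3,2,3}$, which has
$15$ products \cite{HopK}. Without recomputation it needs
$\Omega(15^t/M^{\log_9(5/3)})$ transfers \cite[Theorem~1]{BDHLS}. With
recomputation it needs polynomially fewer.

Let $M\le6^t$, and choose $j$ with $6^j=\Theta(M)$, small enough that both inputs
of a call of height $j$ fit in half of the fast memory. The CDAG of the call has
depth $O(j)$ and in-degree at most two. So each of its $9^j$ outputs can be
computed from scratch in $O(j)$ further words and then written out. Including the
upper levels, the cost is
\[
O(15^{t-j}9^j)=O\bigl(15^t/M^{\log_6(5/3)}\bigr).
\]
The exponent of $M$ rises from about $0.232$ to about $0.285$. Thus the
insensitivity to recomputation known for the square algorithms in \cite{BDS,NS}
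does not extend to individual rectangular algorithms.
Theorem~\ref{thm:recomp}(ii) shows that savings of this kind do not improve on
any point of the optimal curve for $\mm{N,N^k,N}$, $k\le1$.

\subsection{Blackbox use of square algorithms}

Corollary~\ref{cor:least} settles the comparison raised in
\cite[Section~6.3]{BDHLS} within our model. To minimize communication, one can
use a square algorithm inside the fast memory and a rectangular algorithm above
it. The base case of the latter should be chosen for the shape $v-h\one$, which
depends on the size of the fast memory as well as on the matrices.

\end{document}
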